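# A Short Proof of Convergence for Consensus-Based Particle Methods in Nonconvex Bi-Level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the convergence theorems of Chao, Sun, Riedl, Khadiv and Etesami for soft consensus-based bi-level optimization. The *mean-field* theorem follows from two observations. The soft quantile cancels from the ratio of weights that controls the consensus point, and the mass near the solution can be bounded by testing with a product of cosines and completing a square. The *finite-particle* theorem then follows from one stability estimate and Grönwall's inequality. We work under the original assumptions and recover all three main results at full strength. In addition, our finite-particle bounds need no cutoff event, and their constants do not depend on the number of particles.

## 1 Introduction

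Bi-level optimization uses a second criterion to choose among the solutions of an optimization problem. We consider

$$
\theta^\star\in\arg\min_{\theta\in\Theta}G(\theta),\qquad \Theta:=\arg\min_{\theta\in\mathbb R^d}L(\theta), \tag{1}
$$

where neither the lower-level objective $L$ nor the upper-level objective $G$ is assumed convex. The set $\Theta$ may be disconnected and is accessible only through values of $L$.

Consensus-based optimization (CBO) approaches such problems with particles that drift toward a weighted average of their positions. In the method SCB²O of Chao et al. [1], the weight is the product of a Gibbs factor in $G$ and a smoothed indicator of a lower quantile of $L$. Their main theorem states that the mean-field law approaches $\delta_{\theta^\star}$ exponentially fast until it reaches a prescribed accuracy. From it they derive a guarantee for the discrete algorithm.

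Their proof is long for three reasons. It tracks the quantile from both sides, in order to balance the Laplace error against the weight leaking outside a neighborhood of $\Theta$. It bounds the mass near $\theta^\star$ by a case analysis for an exponential mollifier. Finally, it reaches the algorithm through two separate stopped couplings. We replace each of these steps.

- **The quantile cancels.** Let $q$ be the quantile, $\tau$ the smoothing parameter and $\alpha$ the Gibbs parameter, and put $\xi=1/(\alpha\tau)$. The weight is at most a constant times $e^{q/\tau}e^{-\alpha(G+\xi L)}$, and near $\theta^\star$ it has a lower bound with the same factor $e^{q/\tau}$. This gives a Laplace principle for the single function $G+\xi L$. It has no leakage term and needs no lower bound on $q$ (Proposition C.2).

- **The mass bound is a completed square.** We test the equation with the cube of a Dirichlet eigenfunction. One inequality then holds on the whole support (Proposition C.3).

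- **One coupling suffices, without stopping.** We compare the empirical consensus point directly with that of the deterministic mean-field law (Lemma D.1). This treats the particle system and its discretization together, and needs no uniform moment estimates for either.

### 1.1 Related Work

**Bi-level optimization.** First-order methods for (1) with a convex lower level are studied in [2, 3]. García Trillos, Li, Riedl and Zhu [4] introduced quantile selection into CBO for the nonconvex case. The soft quantile and the theorems reproved here are due to [1], which is the closest work. The elementary facts in Appendix B and the scaling $\alpha=O(1/\tau)$ also appear there. We prove everything that we use from that paper. Penalized objectives are the basis of the constrained CBO methods in [5, 6]. Here the penalty is only a device in the proof, and the algorithm is unchanged.

**Consensus-based optimization (CBO).** The method originates in [7]. Fornasier, Klock and Riedl [8] proved global convergence by combining a Laplace principle, a mass bound and a differential inequality up to an exit time. Like [1, 4], we keep their outline. Other test functions for the mass bound include tensor products of mollifiers [9] and combinations of powers of the distance to the minimizer [10]. Our choice is suggested by the classical use of the principal Dirichlet eigenfunction for Brownian small-ball probabilities.

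For finitely many particles, we use synchronous coupling [11]. Gerber, Hoffmann and Vaes [12] removed the cutoff event for standard CBO by exploiting the concentration of an empirical moment of the independent copies. Bonandin, Riedl and Veneruso [13] compared the Euler scheme directly with those copies. We borrow both ideas. These works allow more general objectives, but their bounds give the mean-square rate $N^{-1}$ only with more than four moments. For the bounded Lipschitz weights of [1], a variance estimate gives this rate with four.

## 2 Problem Setting

We write $|\cdot|$ for the Euclidean norm and $N_s(\Theta):=\{x:\operatorname{dist}(x,\Theta)\le s\}$. The space $\mathcal P_k(\mathbb R^d)$ of probability measures with finite $k$-th moment carries the Wasserstein distance $W_k$. Recall that $W_2^2(\rho,\delta_{\theta^\star})=\int|x-\theta^\star|^2\,d\rho$.

### 2.1 Particle Systems and Diffusion Structure

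Let $\lambda,\sigma>0$, and let $W^1,\dots,W^N$ be independent Brownian motions in $\mathbb R^d$, independent of the initial data. Given a consensus map $m$, the particles follow the isotropic dynamics

$$
dX_t^i=-\lambda\big(X_t^i-m(\nu_t)\big)\,dt+\sigma\big|X_t^i-m(\nu_t)\big|\,dW_t^i,\qquad \nu_t:=\frac1N\sum_{j=1}^N\delta_{X_t^j}. \tag{2}
$$

### 2.2 Soft Consensus-Based Bi-Level Optimization (SCB²O)

**Assumption 2.1.** The selector $\psi:\mathbb R\to(0,1)$ is Lipschitz and $C^1$, with $\psi'>0$, $\psi(-\infty)=0$ and $\psi(+\infty)=1$. For some $c_-,C_->0$,

$$
c_-e^{z}\le\psi(z)\le C_-e^{z}\qquad(z\le0). \tag{3}
$$

For $\alpha,\tau>0$ and $q\in\mathbb R$, set

$$
\psi_q(x):=\psi\Big(\frac{q-L(x)}\tau\Big),\qquad w_q(x):=e^{-\alpha G(x)}\psi_q(x).
$$

**Lemma 2.2 (Soft quantile).** *For each $\beta\in(0,1)$ and each probability measure $\rho$, exactly one number $q_\rho$ satisfies $\int\psi_{q_\rho}\,d\rho=\beta$.*

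The consensus point of SCB²O is

$$
m(\rho):=\frac{\int x\,w_{q_\rho}(x)\,d\rho(x)}{\int w_{q_\rho}(x)\,d\rho(x)}. \tag{4}
$$

**Mean-field Approximation.** The mean-field process solves

$$
dY_t=-\lambda\big(Y_t-m(\rho_t)\big)\,dt+\sigma\big|Y_t-m(\rho_t)\big|\,dW_t,\qquad\rho_t=\operatorname{Law}(Y_t). \tag{5}
$$

Its Fokker–Planck equation is

$$
\partial_t\rho_t=\lambda\operatorname{div}\big((x-m(\rho_t))\rho_t\big)+\frac{\sigma^2}2\Delta\big(|x-m(\rho_t)|^2\rho_t\big). \tag{6}
$$

As in [1], we take independent copies $Y^1,\dots,Y^N$ of (5), with $Y^i$ started at $X_0^i$ and driven by $W^i$.

**Discrete Dynamics.** For $0<\Delta t\le1$, the algorithm starts at $\theta_0^i=X_0^i$ and iterates

$$
\theta_{k+1}^i=\theta_k^i-\lambda\Delta t\,(\theta_k^i-m_k^N)+\sigma|\theta_k^i-m_k^N|\big(W^i_{(k+1)\Delta t}-W^i_{k\Delta t}\big), \tag{7}
$$

where $m_k^N:=m\big(\frac1N\sum_j\delta_{\theta_k^j}\big)$. After $K$ steps it returns $\widehat\theta_K^N:=\frac1N\sum_i\theta_K^i$.

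The remaining hypotheses are those of [1, Assumption 2.3].

**Assumption 2.3.** Problem (1) has a unique solution $\theta^\star$, and the following hold with positive constants $L_G,\eta_L,\nu_L,L_\infty,R_G,\eta_G,\nu_G,G_\infty$.

I. **Lower-level objective.** $L$ is Lipschitz, with minimum $L_{\min}$ and finite upper bound $L_{\max}$. If $L(x)-L_{\min}\le L_\infty$, then $\operatorname{dist}(x,\Theta)\le\eta_L^{-1}(L(x)-L_{\min})^{\nu_L}$.

II. **Upper-level objective.** $G$ is $L_G$-Lipschitz and takes values in a bounded interval $[G_{\min},G_{\max}]$.

III. **Upper-level growth.** For each $s\in(0,R_G]$, $G$ has a minimizer $\tilde\theta_s$ over $N_s(\Theta)$ with $|\tilde\theta_s-\theta^\star|\le s$. If $x\in N_s(\Theta)$ and $G(x)-G(\tilde\theta_s)\le G_\infty$, then $|x-\tilde\theta_s|\le\eta_G^{-1}(G(x)-G(\tilde\theta_s))^{\nu_G}$.

IV. **Initialization.** The $X_0^i$ are independent with law $\rho_0\in\mathcal P_4(\mathbb R^d)$.

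V. **Mean-field well-posedness.** For all parameters and all $T>0$, equation (5) has a weak solution with continuous paths whose law lies in $C([0,T],\mathcal P_4(\mathbb R^d))$ and solves (6) weakly.

## 3 Main Theoretical Results

The three results are numbered as in [1]. We begin with the main theorem.

**Theorem 3.1 (Convergence of the mean-field dynamics).** *Let Assumptions 2.1 and 2.3 hold, and let $\theta^\star\in\operatorname{supp}\rho_0$. Let $0<\varepsilon<\frac12W_2^2(\rho_0,\delta_{\theta^\star})$, $\vartheta\in(0,1)$ and $a:=2\lambda-d\sigma^2>0$. Put*

$$
T^\star:=\frac1{(1-\vartheta)a}\log\frac{W_2^2(\rho_0,\delta_{\theta^\star})}{2\varepsilon}.
$$

*There are $\xi,\tau_0>0$ and $\beta_0\in(0,1)$ with the following property. Take any*

$$
\tau\in(0,\tau_0],\qquad\beta\in(0,\beta_0],\qquad\alpha=\frac1{\xi\tau}.
$$

*Let $\rho\in C([0,T^\star],\mathcal P_4(\mathbb R^d))$ be a weak solution of (6), starting from $\rho_0$, for which $t\mapsto m(\rho_t)$ is continuous. Then there is $T\in\big[\frac{1-\vartheta}{1+\vartheta/2}T^\star,\,T^\star\big]$ such that $\frac12W_2^2(\rho_T,\delta_{\theta^\star})=\varepsilon$ and*

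$$
W_2^2(\rho_t,\delta_{\theta^\star})\le W_2^2(\rho_0,\delta_{\theta^\star})\,e^{-(1-\vartheta)at}\qquad(0\le t\le T).
$$

The proof is in Appendix C. The statement in [1] is obtained with the maps $\alpha_\tau=1/(\xi\tau)$ and $\beta_\tau=\beta_0$. In the present form, $\beta$ may also be decreased freely without retuning $\alpha$ or $\tau$.

We next compare the particles with their mean-field copies.

**Proposition 3.2 (Mean-field approximation).** *Let Assumptions 2.1 and 2.3 hold. Fix $T,\alpha,\tau,\lambda,\sigma>0$ and $\beta\in(0,1)$. There is a constant $C_0$, depending only on these numbers and on $d,L,G,\psi,\rho_0$, such that for all $N$, all $i\le N$ and all $\Delta t=T/K\le1$,*

$$
\sup_{t\le T}\mathbb E|X_t^i-Y_t^i|^2\le\frac{C_0}N,\qquad \max_{k\le K}\mathbb E|\theta_k^i-Y_{k\Delta t}^i|^2\le C_0\Big(\Delta t+\frac1N\Big).
$$

The proof is in Appendix D. Conditioning on an event of probability at least $1/2$ at most doubles the expectation of a nonnegative variable. So the first bound implies the estimate on the cutoff event in [1, Proposition 3.2], with $C_{\rm MFA}=2C_0$.

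**Theorem 3.3 (Numerical convergence).** *In the setting of Theorem 3.1, let $T$ be the hitting time for the law of (5), and let $\Delta t=T/K\le1$. Then*

$$
\mathbb E|\widehat\theta_K^N-\theta^\star|^2\le2C_0\Delta t+2C_0N^{-1}+4\varepsilon.
$$

*Consequently, for every $\varepsilon_{\rm tot}>0$,*

$$
\mathbb P\big(|\widehat\theta_K^N-\theta^\star|^2\le\varepsilon_{\rm tot}\big)\ge1-\frac{2C_0\Delta t+2C_0N^{-1}+4\varepsilon}{\varepsilon_{\rm tot}}.
$$

The proof is in Appendix E. The lower bound in [1, Theorem 3.3] is

$$
1-\delta_M-\frac{3C_{\rm NA}\Delta t+6C_{\rm MFA}N^{-1}+12\varepsilon}{\varepsilon_{\rm tot}},
$$

where $\delta_M\in(0,1/2]$ pays for the cutoff and $C_{\rm NA}$ may depend on $N$. It follows from ours for every $\delta_M$, with $C_{\rm NA}=C_{\rm MFA}=2C_0$.

## 4 Conclusion

When $\alpha\tau$ is held fixed, the soft consensus point obeys a Laplace principle for the single objective $G+\xi L$. Together with an eigenfunction test for the local mass, this gives a short proof of mean-field convergence. A single coupling transfers the result to the algorithm. It also removes the cutoff event and makes the constants uniform in $N$, two improvements left open in [1, Appendix G].

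---

# Appendix

Appendices A and B collect preliminaries. Appendices C, D and E prove Theorem 3.1, Proposition 3.2 and Theorem 3.3. Section B.2 is needed only for the finite-particle results.

The dynamics commute with translations, and adding constants to $L$ and $G$ leaves $m$ unchanged. We therefore assume throughout that

$$
\theta^\star=0,\qquad L(0)=L_{\min}=0,\qquad G(0)=0.
$$

## A Additional Terminology

For $v\in\mathbb R^d$, let

$$
\mathcal A_v\varphi(x):=-\lambda(x-v)\cdot\nabla\varphi(x)+\frac{\sigma^2}2|x-v|^2\Delta\varphi(x).
$$

**Definition A.1.** A continuous curve $(\rho_t)_{t\in[0,T]}$ is a weak solution of (6) if, with $m_t:=m(\rho_t)$,

$$
\frac d{dt}\int\varphi\,d\rho_t=\int\mathcal A_{m_t}\varphi\,d\rho_t \tag{8}
$$

for all $\varphi\in C_c^\infty(\mathbb R^d)$ and $t\in(0,T)$.

The drift is printed with the opposite sign in [1, Definition A.2]. The sign above is the one dictated by (6) and used in the proofs there.

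Suppose that $\rho\in C([0,T],\mathcal P_4(\mathbb R^d))$ and that $m_t$ is continuous. Then (8) also holds for $\varphi\in C_c^2$ and for $\varphi=|x|^2,|x|^4$. To see this, integrate (8) in time. For $\varphi\in C_c^2$, mollify. For the two powers, multiply by $\chi(x/R)$, where $\chi\in C_c^\infty$ equals $1$ near $0$. The integrands are bounded by $C(1+|x|^4)$ uniformly in $R\ge1$, so dominated convergence applies as $R\to\infty$. In each case the right side of (8) is continuous in $t$, which restores the differential form.

## B Supporting Results

### B.1 Existence and uniqueness of the soft quantile

*Proof of Lemma 2.2.* The function $q\mapsto\int\psi_q\,d\rho$ is strictly increasing. By dominated convergence it is continuous, with limits $0$ and $1$ at $-\infty$ and $+\infty$. ∎

### B.2 Consensus bound and quantile stability

Here the parameters are fixed, and $C$ may depend on them. Both $\psi_q(x)$ and $w_q(x)$ are bounded and Lipschitz in $(x,q)$.

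**Lemma B.1.** *For all $\rho,\nu\in\mathcal P_1(\mathbb R^d)$,*

$$
\int w_{q_\rho}\,d\rho\ge\beta e^{-\alpha G_{\max}},\qquad|m(\rho)|\le C\int|x|\,d\rho, \tag{9}
$$

$$
|q_\nu-q_\rho|\le C\,\Big|\int\psi_{q_\rho}\,d\nu-\beta\Big|. \tag{10}
$$

*Proof.* The bounds (9) follow from $e^{-\alpha G_{\max}}\psi_q\le w_q\le e^{-\alpha G_{\min}}$.

Since $\psi((q_\rho-L_{\max})/\tau)\le\beta\le\psi(q_\rho/\tau)$, every soft quantile lies in $I:=\tau\psi^{-1}(\beta)+[0,L_{\max}]$. For $q\in I$, the argument $(q-L(x))/\tau$ stays in a fixed compact set, so $\partial_q\psi_q(x)\ge c>0$. Hence $|\int\psi_{q_\rho}d\nu-\int\psi_{q_\nu}d\nu|\ge c|q_\rho-q_\nu|$, which is (10). ∎

In particular $|q_\nu-q_\rho|\le CW_1(\nu,\rho)$. By (4) and (9), $m$ is then continuous on $\mathcal P_4(\mathbb R^d)$. On empirical measures it is a locally Lipschitz function of the positions, of linear growth. Thus (2) has locally Lipschitz coefficients of linear growth, and so has a unique strong solution with locally bounded second moments. The iterates (7) are square integrable by induction.

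## C Proof of Theorem 3.1

### C.1 Soft Laplace principle by penalization

The growth conditions enter only through the following lemma.

**Lemma C.1.** *For each $\delta>0$ there are $\gamma,\xi>0$ such that $G(x)+\xi L(x)\ge2\gamma$ whenever $|x|>\delta$.*

*Proof.* Define $\gamma,s,\ell>0$ by

$$
4\gamma:=\min\{G_\infty,(\eta_G\delta/2)^{1/\nu_G}\},\quad s:=\min\{R_G,\delta/2,2\gamma/L_G\},\quad\ell:=\min\{L_\infty,(\eta_Ls)^{1/\nu_L}\}.
$$

Suppose that $L(x)\le\ell$ and $G(x)\le2\gamma$. Then $x\in N_s(\Theta)$ by I, and $G(x)-G(\tilde\theta_s)\le2\gamma+L_Gs\le4\gamma$. So III gives $|x|\le|x-\tilde\theta_s|+s\le\delta$.

Thus $|x|>\delta$ forces $G(x)>2\gamma$ or $L(x)>\ell$. In either case the claim holds with $\xi:=(2\gamma-G_{\min})/\ell>0$. ∎

Given $\delta$, take these $\gamma,\xi$ and put

$$
h:=\frac\gamma{1+\xi},\qquad U:=\{x:L(x)\le h,\ G(x)\le h\},\qquad C_+:=\max\{1,C_-\}. \tag{11}
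$$

By continuity, $U$ is a neighborhood of $0$.

**Proposition C.2.** *If $\alpha=1/(\xi\tau)$, $\rho\in\mathcal P_1(\mathbb R^d)$ and $0<\beta\le\psi(0)\rho(U)$, then*

$$
|m(\rho)|\le\delta+\frac{C_+e^{-\alpha\gamma}}{c_-\,\rho(U)}\int|x|\,d\rho.
$$

*Proof.* Write $q=q_\rho$. We have $q\le h$, since otherwise $\psi_q>\psi(0)$ on $U$ and hence $\beta>\psi(0)\rho(U)$. By (3) and $1/\tau=\alpha\xi$,

$$
w_q(x)\ge e^{-\alpha h}\,\psi\Big(\frac{q-h}\tau\Big)\ge c_-e^{q/\tau}e^{-\alpha\gamma}\qquad(x\in U).
$$

Also $\psi(z)\le C_+e^z$ for every real $z$, so Lemma C.1 gives

$$
w_q(x)\le C_+e^{q/\tau}e^{-\alpha(G(x)+\xi L(x))}\le C_+e^{q/\tau}e^{-2\alpha\gamma}\qquad(|x|>\delta).
$$

The points with $|x|\le\delta$ contribute at most $\delta$ to the norm of the weighted mean (4). For the other points, use the second bound in the numerator and the first in the denominator. The factor $e^{q/\tau}$ cancels. ∎

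### C.2 Lower bound on the mass near the target

For $r>0$, let

$$
Q_r:=\Big[-\frac{\pi r}2,\frac{\pi r}2\Big]^d,\qquad f(x):=\prod_{j=1}^d\cos\frac{x_j}r,\qquad\varphi_r:=f^3\,\mathbf 1_{Q_r}.
$$

Then $0\le\varphi_r\le\mathbf 1_{Q_r}$. Moreover $\varphi_r\in C_c^2$, because $\cos^3$ and its first two derivatives vanish at $\pm\pi/2$.

**Proposition C.3.** *Let $\rho\in C([0,T],\mathcal P_4(\mathbb R^d))$ be a weak solution with $m_t$ continuous and $|m_t|\le B$. Then, for $t\in[0,T]$,*

$$
\rho_t(Q_r)\ge e^{-pt}\int\varphi_r\,d\rho_0,\qquad p:=\frac{3\lambda^2}{4\sigma^2}+\frac{3d\sigma^2}2\Big(2\sqrt d+\frac Br\Big)^2.
$$

*Proof.* On $Q_r$ we have $f\ge0$ and $\Delta f=-(d/r^2)f$, so

$$
\nabla\varphi_r=3f^2\nabla f,\qquad\Delta\varphi_r=6f|\nabla f|^2-\frac{3d}{r^2}f^3.
$$

With $y:=|x-m_t|\,|\nabla f|$, it follows that

$$
\mathcal A_{m_t}\varphi_r\ge3f\,(\sigma^2y^2-\lambda fy)-\frac{3d\sigma^2}{2r^2}|x-m_t|^2f^3\ge-p\,\varphi_r.
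$$

The last step uses $\sigma^2y^2-\lambda fy\ge-\lambda^2f^2/(4\sigma^2)$ and $|x-m_t|\le2r\sqrt d+B$. Outside $Q_r$, both $\mathcal A_{m_t}\varphi_r$ and $\varphi_r$ vanish. By (8), $e^{pt}\int\varphi_r\,d\rho_t$ is therefore nondecreasing. ∎

### C.3 Mean-field convergence

*Proof of Theorem 3.1.* Write $u(t):=\int|x|^2d\rho_t=W_2^2(\rho_t,\delta_{\theta^\star})$, so that $2\varepsilon=u(0)e^{-(1-\vartheta)aT^\star}$.

*Step 1: parameters.* Set

$$
\kappa:=\frac{\vartheta a}{8\lambda}<1,\qquad\delta:=\frac\kappa2\sqrt{2\varepsilon}.
$$

Take $\gamma,\xi,U$ from Lemma C.1 and (11). Choose $r$ with $Q_r\subset U$, and take $p$ from Proposition C.3 with $B=2\delta$. Put

$$
\mu:=e^{-pT^\star}\int\varphi_r\,d\rho_0,\qquad\beta_0:=\psi(0)\mu.
$$

Since $0\in\operatorname{supp}\rho_0$, we have $\mu>0$ and $\beta_0\in(0,1)$. Finally, choose $\tau_0>0$ so small that

$$
C_+e^{-\gamma/(\xi\tau_0)}\sqrt{u(0)}<c_-\mu\delta.
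$$

None of these choices depends on the solution. Now fix $\tau,\beta,\alpha$ and $\rho$ as in the theorem. Proposition C.2 and $\int|x|\,d\rho_t\le\sqrt{u(t)}$ give

$$
\rho_t(U)\ge\mu\ \text{ and }\ u(t)\le u(0)\quad\Longrightarrow\quad|m_t|<2\delta. \tag{12}
$$

*Step 2: decay up to an exit time.* Let $T$ be the first time in $[0,T^\star]$ at which $u(t)\le2\varepsilon$ or $|m_t|\ge2\delta$, with $T:=T^\star$ if there is none. Since $u(0)>2\varepsilon$ and (12) applies at $t=0$, we have $T>0$. By continuity,

$$
u(t)\ge2\varepsilon,\qquad|m_t|\le2\delta\le\kappa\sqrt{u(t)}\qquad(0\le t\le T).
$$

Taking $\varphi=|x|^2$ in (8) gives

$$
u'=-au+2(\lambda-d\sigma^2)\,m_t\cdot\int x\,d\rho_t+d\sigma^2|m_t|^2.
$$

As $0<d\sigma^2<2\lambda$, we obtain $|u'+au|\le2\lambda(\kappa+\kappa^2)u\le\frac\vartheta2au$ on $[0,T]$. Hence

$$
u(0)e^{-(1+\vartheta/2)at}\le u(t)\le u(0)e^{-(1-\vartheta/2)at}\qquad(0\le t\le T). \tag{13}
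$$

This contains the asserted decay.

*Step 3: the exit time is the hitting time.* The upper bound in (13) and $u(T)\ge2\varepsilon$ give $(1-\vartheta/2)T\le(1-\vartheta)T^\star$. So $T<T^\star$, and one of the two exit conditions holds at $T$.

Proposition C.3 gives $\rho_T(U)\ge\mu$, and (13) gives $u(T)\le u(0)$. Thus $|m_T|<2\delta$ by (12), and therefore $u(T)=2\varepsilon$. The lower bound in (13) now yields $(1+\vartheta/2)T\ge(1-\vartheta)T^\star$. ∎

## D Proof of Proposition 3.2

In this section, $C$ depends only on the data listed in Proposition 3.2, and on $M$ in the lemma below. It never depends on $N$ or $\Delta t$. We write $\langle z\rangle:=\frac1N\sum_iz^i$ for an average over particles.

**Lemma D.1.** *Let $Y^1,\dots,Y^N$ be independent with law $\rho$, where $\int|x|^4d\rho\le M$. Let $X^1,\dots,X^N$ be any square-integrable random vectors on the same probability space, with empirical measure $\nu$. Then*

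$$
\mathbb E|m(\nu)-m(\rho)|^2\le C\mathcal E,\qquad\mathcal E:=\mathbb E\langle|X-Y|^2\rangle+\frac1N.
$$

*Proof.* By (10),

$$
|q_\nu-q_\rho|\le C\langle|X-Y|\rangle+C\,\big|\langle\psi_{q_\rho}(Y)-\beta\rangle\big|.
$$

The variables $\psi_{q_\rho}(Y^i)-\beta$ are independent, centered and bounded, so $\mathbb E|q_\nu-q_\rho|^2\le C\mathcal E$. Put

$$
w^i:=w_{q_\nu}(X^i),\qquad\bar w^i:=w_{q_\rho}(Y^i),\qquad D:=\langle|w-\bar w|^2\rangle.
$$

Since $w_q(x)$ is bounded and Lipschitz in $(x,q)$,

$$
D\le C,\qquad\mathbb ED\le C\mathcal E. \tag{14}
$$

With $Z^i:=Y^i-m(\rho)$, definition (4) gives the identity

$$
\langle w\rangle\big(m(\nu)-m(\rho)\big)=\langle(X-Y)w\rangle+\langle Z\bar w\rangle+\langle Z(w-\bar w)\rangle.
$$

By (9), $\langle w\rangle\ge\beta e^{-\alpha G_{\max}}$ and $\mathbb E|Z^i|^4\le C$. It remains to bound the mean square of each term on the right.

The first has mean square at most $C\mathcal E$, because the weights are bounded. The second is an average of independent vectors, centered by the definition of $m(\rho)$, so its mean square is at most $C/N$.

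By Cauchy–Schwarz, the squared norm of the third is at most $SD$, where $S:=\langle|Z|^2\rangle$. Since $S\le\mathbb ES+1+(S-\mathbb ES)^2$, the two bounds in (14) give

$$
\mathbb E[SD]\le(\mathbb ES+1)\,\mathbb ED+C\operatorname{Var}S\le C\mathcal E+\frac CN\,\mathbb E|Z^1|^4\le C\mathcal E.\qquad∎
$$

*Proof of Proposition 3.2.* We prove both estimates at once by allowing $\Delta t=0$. Let $\underline s:=\Delta t\lfloor s/\Delta t\rfloor$ if $\Delta t>0$, and $\underline s:=s$ if $\Delta t=0$. Consider

$$
X_t^i=X_0^i-\lambda\int_0^t\big(X^i_{\underline s}-m(\nu_{\underline s})\big)\,ds+\sigma\int_0^t\big|X^i_{\underline s}-m(\nu_{\underline s})\big|\,dW_s^i, \tag{15}
$$

where $\nu_t$ is the empirical measure of the $X_t^i$. For $\Delta t=0$ this is (2). For $\Delta t>0$ it satisfies $X_{k\Delta t}^i=\theta_k^i$.

*Step 1: the mean-field copies.* Young's inequality gives $\mathcal A_v|x|^4\le C(|x|^4+|v|^4)$. By (8), (9) and Grönwall's inequality, $\sup_{t\le T}\int|x|^4d\rho_t\le C$. The coefficients of (5) are therefore bounded in mean square, and so

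$$
\mathbb E|Y_s^i-Y^i_{\underline s}|^2\le C\Delta t.
$$

*Step 2: Grönwall closure.* Let $e(t):=\max_i\sup_{s\le t}\mathbb E|X_s^i-Y_s^i|^2$, which is finite by Section B.2. Step 1 gives

$$
\mathbb E|X^i_{\underline s}-Y_s^i|^2\le2e(s)+C\Delta t.
$$

Apply Lemma D.1 to the families $(X^i_{\underline s})_i$ and $(Y_s^i)_i$. It shows that

$$
R_s^i:=\big(X^i_{\underline s}-m(\nu_{\underline s})\big)-\big(Y_s^i-m(\rho_s)\big)
$$

satisfies $\mathbb E|R_s^i|^2\le C(e(s)+\Delta t+N^{-1})$.

Now subtract (5) from (15). The drifts differ by $-\lambda R_s^i$, and the scalar diffusion coefficients by at most $\sigma|R_s^i|$. Cauchy–Schwarz and Itô's isometry yield

$$
e(t)\le2(\lambda^2T+d\sigma^2)\max_i\int_0^t\mathbb E|R_s^i|^2\,ds\le C\int_0^t\big(e(s)+\Delta t+N^{-1}\big)\,ds.
$$

By Grönwall's inequality, $e(T)\le C_0(\Delta t+N^{-1})$. ∎

## E Proof of Theorem 3.3

Theorem 3.1 gives $\mathbb E|Y_T^i-\theta^\star|^2=2\varepsilon$. By Jensen's inequality and Proposition 3.2,

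$$
\mathbb E|\widehat\theta_K^N-\theta^\star|^2\le\frac2N\sum_{i=1}^N\Big(\mathbb E|\theta_K^i-Y_T^i|^2+\mathbb E|Y_T^i-\theta^\star|^2\Big)\le2C_0(\Delta t+N^{-1})+4\varepsilon.
$$

Markov's inequality gives the bound in probability. ∎

## F Limitations

As in [1], we treat isotropic noise and assume existence of the mean-field solution. The constant $C_0$ is uniform in $N$ and $\Delta t$, but it grows rapidly with $\alpha$, $1/\beta$, $1/\tau$ and $T$. The estimates therefore do not provide practical particle counts.
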